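# ORDER OF CONVERGENCE FOR A NEWTON-TYPE METHOD FROM SIMPSON'S FORMULA IN A BANACH SPACE: A CRITICAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Simpson-based method of Darvishi and Barati has order four at a given solution of an equation in a Banach space. The first derivative is assumed Lipschitz continuous and invertible at the solution, and order means a one-step estimate valid for all nearby points. The method has order four exactly when, along the rays from the solution, the operator is a sum of terms in $t$, $t^2$ and $t^{3+i\omega}$ and a remainder satisfying a fourth order estimate. Here $\omega$ runs through the real solutions of $3\tan(\omega\ln 2/2)=\omega$. We characterize every order in $(2,4]$ other than three. Order three forces a quadratic expansion up to logarithmic factors, with sharp exponent $1$ for the operator and $5/4$ for its radial derivative. We also construct scalar equations that are solved exactly in one step from every nearby point, although they have no one-sided Taylor expansion of degree three at the solution.

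*Mathematics Subject Classification:* 65J15, 65D30, 41A27, 34K40.

*Keywords:* local convergence, order of convergence, Fréchet derivative, quadrature formulae, converse theorem.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, regarded as real spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be Fréchet differentiable. We consider a solution $x^*$ of
$$F(x)=0. \tag{1.1}$$
Argyros and George [1] obtained convergence balls for three methods for this problem. All three begin with
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=y_n-F'(x_n)^{-1}F(y_n). \tag{1.2}$$
The third order method takes $x_{n+1}=z_n$, and the ninth order method performs two such steps. The fourth order method, due to Darvishi and Barati [7], takes
$$x_{n+1}=x_n-\Big[\tfrac16F'(x_n)+\tfrac23F'\Big(\frac{x_n+z_n}2\Big)+\tfrac16F'(z_n)\Big]^{-1}F(x_n). \tag{1.3}$$
As in [1], we assume throughout that $F'(x^*)$ has a bounded inverse and that
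$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\qquad(x,y\in D). \tag{1.4}$$
We give (1.3) and (1.4) as they are used in the proofs of [1], where the corresponding displays contain misprints.

Write (1.3) as $x_{n+1}=S(x_n)$. The method *has order $p$ at $x^*$* if there is a constant $C$ such that
$$\|S(x)-x^*\|\le C\|x-x^*\|^p$$
for all $x$ near $x^*$. The order is *exactly* $p$ if no larger exponent works.

Under (1.4) alone, the other two methods keep their orders three and nine, but method (1.3) can drop to order two. The motivation given in [1] for avoiding higher derivatives is the function
$$x^3\ln x^2+x^5-x^4, \tag{1.5}$$
whose third derivative is unbounded at $0$. This function is analytic at its simple zero $1$, so it does not show what happens when the solution itself is a point of low smoothness. We therefore ask: *for which operators satisfying (1.4) does method (1.3) have order four at $x^*$?*

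One might expect the answer to be a Taylor expansion along each ray from $x^*$. Theorem 2.5 shows that this is right for orders between two and three, and wrong for orders above three. For $3<p\le4$, the necessary and sufficient condition is an expansion
$$F'(x^*)^{-1}F(x^*+tv)=tv+t^2q(v)+\sum_{j\in\mathbb Z}c_j(v)\,t^{3+i\omega_j}+\text{remainder},$$
uniform in unit vectors $v$, with the remainder specified in (2.4). The frequencies $\omega_j$ are the same for every operator and every space. All the nonreal exponents lie on the line $\operatorname{Re}s=3$, which is also the scale of the singular term in (1.5). At the borderline $p=3$ we prove sharp necessary estimates rather than a characterization.

The earlier results on the order of such methods that we know give sufficient conditions. Method (1.3) is treated by Taylor expansion in [2, 7], and related quadrature methods in [9]. George et al. [8] recover the third order of the Newton–Simpson method from hypotheses on two derivatives. For quadrature itself there are error bounds for rough integrands [6] and converse theorems for composite rules [4, 15]. Here the rule is observed only on segments that end essentially at $x^*$, which leads to a functional differential equation.

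The logarithmic substitution and log-periodic solutions are familiar from Kato and McLeod [12], and expansions in characteristic roots from Bellman and Cooke [3]. Our kernel estimates use techniques from the maximum norm theory of difference schemes [5]. The exponent $1/4$ in Lemma 2.4 has an analogue for powers of $I-V$, where $V$ is the Volterra operator [13]. We know of no earlier necessary and sufficient condition for the order of (1.3) at a solution.

Section 2 contains the characterization, and Section 3 treats order three. Section 4 constructs equations solved in one step. Section 5 shows that Simpson's formula is the only one exact for cubics that has a critical line. Examples follow in Section 6.

## 2. Local convergence analysis

We first introduce some functions and parameters. Put $G(x)=F'(x^*)^{-1}F(x^*+x)$. The iterates for $G$ are translates of those for $F$, so we work with $G$, for which $G(0)=0$ and $G'(0)=I$. Fix $r_0\in(0,1]$ such that $Lr_0\le\frac12$ and $G$ is defined for $\|x\|<r_0$.

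Let $B$ be the Banach space of bounded continuous maps from the unit sphere of $X$ into $X$, with the supremum norm. Define $\psi:[0,r_0)\to B$ by
$$\psi(t)(v)=G(tv)-tv.$$
By (1.4), $\psi$ is differentiable, $\psi'$ is $L$-Lipschitz, and $\psi(0)=\psi'(0)=0$. Set
$$E\psi(t)=\frac t6\big[\psi'(t)+4\psi'(t/2)\big]-\psi(t).$$

**Lemma 2.1.** *Method (1.3) has order two at $x^*$. For $2<p\le4$, it has order $p$ if and only if $\|E\psi(t)\|=O(t^p)$ as $t\to0^+$.*

*Proof.* Let $x=tv$ with $\|v\|=1$ and $t<r_0$, and let $y,z$ be given by (1.2). We use the standard estimates for these two steps (cf. [14]). The Banach lemma gives $\|G'(x)^{-1}\|\le2$, so $\|y\|\le Lt^2\le t/2$. From
$$z=G'(x)^{-1}\int_0^1\big(G'(x)-G'(\theta y)\big)y\,d\theta$$
we obtain $\|z\|\le\frac52L^2t^3\le t$.

Let $A$ be the bracket in (1.3), and let $A_0$ be the same expression with $z$ replaced by $0$. Then $\|A-I\|\le Lt\le\frac12$ and $\|A-A_0\|\le\frac L2\|z\|$. Moreover,
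$$A\,S(x)=Ax-G(x)=E\psi(t)(v)+(A-A_0)x. \tag{2.1}$$
The last term has norm at most $\frac54L^3t^4$. Since $E\psi(t)=O(t^2)$, both assertions follow. $\square$

Put $a=\ln2$, $t=e^{-\tau}$ and $\psi(t)=t^3h(\tau)$. Then $\psi'(t)=t^2(3h-h')(\tau)$, and substitution gives
$$E\psi(2t)=-\tfrac43t^3\Lambda h(\tau),\qquad
\Lambda h(\tau)=h'(\tau)+h'(\tau-a)-3h(\tau)+3h(\tau-a). \tag{2.2}$$
We have $\Lambda e^{\lambda\tau}=d(\lambda)e^{\lambda\tau}$ and $E(t^s)=m(s)t^s$, where
$$d(\lambda)=\lambda-3+(\lambda+3)e^{-a\lambda},\qquad m(s)=\frac s6(1+2^{3-s})-1=-\frac{2^{3-s}}6\,d(3-s).$$
For $j\in\mathbb Z$, define the real number $\omega_j$ by
$$a\omega_j-2\arctan(\omega_j/3)=2\pi j. \tag{2.3}$$
The left side is strictly increasing in $\omega_j$ because $a>2/3$. Thus $\omega_j$ is well defined, $\omega_0=0$, $\omega_{-j}=-\omega_j$, and the gaps $\omega_{j+1}-\omega_j$ lie between two positive constants.

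**Lemma 2.2.** *The zeros of $d$ are $1$, $-1$ and $i\omega_j$, $j\in\mathbb Z$, and they are simple. Equivalently, the zeros of $m$ are $2$, $4$ and $3+i\omega_j$. At a zero $\mu$ of $d$,*
$$\frac1{d'(\mu)}=\frac{3+\mu}{6-9a+a\mu^2}.$$

*Proof.* Put $b=a/2$. The equation $d(\mu)=0$ reads $\mu\cosh b\mu=3\sinh b\mu$. If $\mu\ne0$, the function $u(\xi)=\sinh\mu\xi$ then satisfies $u''=\mu^2u$, $u(0)=0$ and $u'(b)=3u(b)$. Integration by parts gives
$$\mu^2\int_0^b|u|^2=3|u(b)|^2-\int_0^b|u'|^2.$$
Hence $\mu$ is real or purely imaginary.

By strict concavity, $\tanh b\mu=\mu/3$ has at most one positive solution, and $\mu=1$ is a solution. For $\mu=i\omega$, the equation becomes $e^{ia\omega}=(3+i\omega)/(3-i\omega)$, which is (2.3).

Finally, substituting $e^{-a\mu}=(3-\mu)/(3+\mu)$ gives $d'(\mu)=(6-9a+a\mu^2)/(3+\mu)$. This is nonzero because $6-9a<0<6-8a$. $\square$

Put $\rho_\pm=1/d'(\pm1)$ and $\rho_j=1/d'(i\omega_j)$, so that $i\omega_j\rho_j=1/a+O(1/|j|)$. Define
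$$\kappa(\tau)=\sum_{j\in\mathbb Z}\rho_je^{i\omega_j\tau},\qquad
k(\tau)=\big(\rho_+e^\tau+\rho_-e^{-\tau}+\kappa(\tau)\big)\mathbf 1_{(0,\infty)}(\tau).$$
We shall use Ingham's upper inequality [11]: if real numbers $\mu_j$ are separated by a positive gap, then
$$\int_I\Big|\sum b_je^{i\mu_j\tau}\Big|^2d\tau\le C\sum|b_j|^2,$$
where $C$ depends only on the gap and the length of the interval $I$. It shows that the series for $\kappa$ converges in $L^2(T,T+1)$, uniformly in $T$. Thus $\kappa$ is a real function with uniformly bounded $L^2$ norms on unit intervals.

**Lemma 2.3.** *We have $\Lambda k=\delta_0$ in the sense of distributions.*

*Proof.* Consider the squares with sides $\operatorname{Re}\mu=\pm2\pi n/a$ and $\operatorname{Im}\mu=\pm2\pi n/a$. On the horizontal sides $e^{-a\mu}>0$, so $|\operatorname{Im}d(\mu)|\ge|\operatorname{Im}\mu|$. On each vertical side, one of $\mu-3$ and $(\mu+3)e^{-a\mu}$ dominates the other. Hence $|d|\ge cn$ on the boundary for large $n$.

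The integrals of $1/(d(\mu)(\mu-\lambda))$ over these boundaries therefore tend to zero. By the residue theorem,
$$\frac1{d(\lambda)}=\frac{\rho_+}{\lambda-1}+\frac{\rho_-}{\lambda+1}+\sum_j\frac{\rho_j}{\lambda-i\omega_j}.$$
For $\operatorname{Re}\lambda>1$, the right side is the Laplace transform of $k$. So the Laplace transform of $\Lambda k$ is $1$. $\square$

**Lemma 2.4.** *The distribution $\kappa'$ is locally a measure. For every real $T$, its total variation on $(T-1,T+1)$ is at most $C(1+|T|)^{1/4}$.*

*Proof.* Call a distribution on $(T-1,T+1)$ *negligible* if it is a measure whose total variation is bounded independently of $T$. By Ingham's inequality,
$$a\kappa'-2\operatorname{Re}\sum_{j\ge1}e^{i\omega_j\tau}$$
is negligible. For $j\ge1$, (2.3) gives
$$\omega_j=\nu_j-\varepsilon_j,\qquad \nu_j=\frac{(2j+1)\pi}a,\qquad \varepsilon_j=\frac2a\arctan\frac3{\omega_j}.$$
Here $\varepsilon_j=O(j^{-1})$ and $\varepsilon_{j+1}-\varepsilon_j=O(j^{-2})$. Expand
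$$e^{i\omega_j\tau}=e^{i\nu_j\tau}e^{-i\varepsilon_jT}\sum_{n\ge0}\frac{(-i\varepsilon_j(\tau-T))^n}{n!}.$$
After summation in $j$, the terms with $n\ge1$ have $L^2$ norm at most $C\sum_{n\ge1}\|(\varepsilon_j^n)_j\|_{\ell^2}/n!$, so they are negligible. So is
$$2\operatorname{Re}\sum_{j\ge1}e^{i\nu_j\tau}=a\sum_{n\in\mathbb Z}(-1)^n\delta_{na}-2\cos(\pi\tau/a).$$
It remains to bound the $L^1(-\pi,\pi)$ norm of $\sum_{j\ge1}b_je^{ij\theta}$, where $b_j=e^{-i\varepsilon_jT}-1$. With $N=1+|T|$, we have
$$|b_j|\le\min(2,CN/j),\qquad |b_{j+1}-b_j|\le CN/j^2.$$

For a finitely supported sequence $u$ with difference sequence $\Delta u$, the Carlson–Beurling inequality states that
$$\Big\|\sum u_je^{ij\theta}\Big\|_{L^1}\le C\|u\|_{\ell^2}^{1/2}\|\Delta u\|_{\ell^2}^{1/2}.$$
It follows from the Cauchy–Schwarz inequality and Parseval's identity on splitting the integral at $|\theta|=\|\Delta u\|_{\ell^2}/\|u\|_{\ell^2}$.

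Let $J_l=2^l\sqrt N$, $l\ge0$. Let $\chi_l$ be the piecewise linear partition of unity with knots $J_l$, where $\chi_l(J_l)=1$ and $\chi_0=1$ on $[0,J_0]$. By Parseval's identity, $\chi_0b$ contributes at most $CN^{1/4}$. For $l\ge1$,
$$\|\chi_lb\|_{\ell^2}\le CJ_l^{1/2},\qquad \|\Delta(\chi_lb)\|_{\ell^2}\le CNJ_l^{-3/2}.$$
Thus $\chi_lb$ contributes at most $C(N/J_l)^{1/2}=C2^{-l/2}N^{1/4}$. Summing over $l$ completes the proof. $\square$

Let $\mathcal R_p$ be the class of continuously differentiable functions $R:(0,r_0)\to B$ such that
$$\|tR'(t)-4R(t)\|=O(t^p)\qquad(t\to0^+). \tag{2.4}$$
Integrating $(t^{-4}R)'$ shows that, for $p<4$, this means precisely $R=O(t^p)$ and $R'=O(t^{p-1})$. For $p=4$ it implies $R=O(t^4\ln(1/t))$, and it admits the term $t^4\ln t$.

We can now state the main result.

**Theorem 2.5.** *Suppose that (1.4) holds.*

**(a)** *Let $2<p<3$. Method (1.3) has order $p$ at $x^*$ if and only if $\psi(t)=t^2q+R(t)$ with $q\in B$ and $R\in\mathcal R_p$.*

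**(b)** *Let $3<p\le4$. Method (1.3) has order $p$ at $x^*$ if and only if*
$$\psi(t)=t^2q+\sum_{j\in\mathbb Z}c_jt^{3+i\omega_j}+R(t), \tag{2.5}$$
*where $q\in B$, $R\in\mathcal R_p$, and the $c_j$ belong to the complexification of $B$, with $c_{-j}=\overline{c_j}$ and $\sum\|c_j\|<\infty$. The coefficients $q$ and $c_j$ are unique.*

*Proof.* Put $\beta=p-3\in(-1,1]$. By Lemma 2.1 and (2.2), order $p$ is equivalent to $\Lambda h=O(e^{-\beta\tau})$ as $\tau\to\infty$. If $R(t)=t^3r(\tau)$, then (2.4) is equivalent to
$$r'+r=O(e^{-\beta\tau}). \tag{2.6}$$

*Sufficiency.* The $C^1$ function $h-r$ is a locally uniform limit of linear combinations of $e^\tau$ and the $e^{i\omega_j\tau}$. Hence $\Lambda(h-r)=0$ in distributions, and therefore pointwise. With $u=r'+r$, we get
$$\Lambda h(\tau)=\Lambda r(\tau)=u(\tau)+u(\tau-a)-4\int_{\tau-a}^\tau e^{\sigma-\tau}u(\sigma)\,d\sigma=O(e^{-\beta\tau}).$$

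*Necessity.* Multiply $h$ by a smooth cutoff that equals $1$ for large $\tau$. We may thus assume that $h$ is $C^1$ on $\mathbb R$ and vanishes on $(-\infty,0]$. Put $g=\Lambda h$. Then $g$ vanishes on $(-\infty,0]$ and $\|g(\tau)\|\le Ce^{-\beta\tau}$. Since $\psi'$ is Lipschitz and $\psi(0)=\psi'(0)=0$, the Lipschitz constant of $g$ on $[\tau,\tau+1]$ is at most $Ce^\tau$.

Let $\kappa_+$ and $\kappa_-$ be the restrictions of $\kappa$ to the positive and negative half-lines, extended by zero. By Lemma 2.3,
$$h=k*g=h_++h_-+h_0,\qquad h_\pm(\tau)=\rho_\pm\int_0^\tau e^{\pm(\tau-\sigma)}g(\sigma)\,d\sigma,\qquad h_0=\kappa_+*g. \tag{2.7}$$
Since $h_-'+h_-=\rho_-g$, the function $h_-$ satisfies (2.6). Since $\beta>-1$, we may set $q=\rho_+\int_0^\infty e^{-\sigma}g(\sigma)\,d\sigma$. Then
$$h_+(\tau)-qe^\tau=-\rho_+\int_\tau^\infty e^{\tau-\sigma}g(\sigma)\,d\sigma.$$
This function and its derivative are $O(e^{-\beta\tau})$.

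Suppose that $\beta<0$. We have $h_0'=(\kappa_+)'*g$, so Lemma 2.4 yields
$$\|h_0(\tau)\|+\|h_0'(\tau)\|\le C\sum_{n\ge0}(1+n)^{1/4}e^{-\beta(\tau-n)}\le Ce^{-\beta\tau}.$$
This proves (a).

Suppose that $\beta>0$, and write $h_0=\kappa*g-\kappa_-*g$. The same estimate, with $\tau+n$ in place of $\tau-n$, shows that $\kappa_-*g$ is $C^1$ and that it and its derivative are $O(e^{-\beta\tau})$. The series for $\kappa$ converges uniformly in the local $L^2$ norms, and $g$ decays exponentially. Therefore
$$\kappa*g(\tau)=\sum_j\rho_j\hat g(\omega_j)e^{i\omega_j\tau},\qquad \hat g(\omega)=\int g(\sigma)e^{-i\omega\sigma}\,d\sigma.$$
For $|\omega|\ge\pi$,
$$\|\hat g(\omega)\|\le C\int\Big\|g\Big(\sigma+\frac\pi{|\omega|}\Big)-g(\sigma)\Big\|\,d\sigma
\le C\int_{-1}^\infty\min\Big(\frac{e^\sigma}{|\omega|},e^{-\beta\sigma}\Big)d\sigma\le C|\omega|^{-\beta/(1+\beta)}.$$
As $\rho_j=O(1/|j|)$, the coefficients $c_{-j}=\rho_j\hat g(\omega_j)$ are absolutely summable. This gives (2.5).

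Finally, in any representation (2.5) we have $q=\lim_{t\to0^+}t^{-2}\psi(t)$ and $R=o(t^3)$. Hence $c_j$ is the mean value at $+\infty$ of $(h(\tau)-qe^\tau)e^{i\omega_j\tau}$, which proves uniqueness. $\square$

**Remark 2.6.** (1) If $F'''$ is Lipschitz near $x^*$, Taylor's formula gives (2.5) with $p=4$ and $c_j=0$ for $j\neq0$. This is the classical case.

(2) Every order $p>3$ forces $\psi(t)=t^2q+O(t^3)$. The cubic coefficient $c_0$ then exists as a logarithmic mean, but it need not exist as a limit.

## 3. Local convergence of order three

Order three is the threshold at which the Simpson step retains the order guaranteed for its predictor $z_n$. The sufficiency proof above shows that $\psi-t^2q\in\mathcal R_3$ implies order three. The converse fails, because all the frequencies $\omega_j$ can now resonate. The next theorem measures the loss exactly.

**Theorem 3.1.** *Suppose that (1.4) holds and that method (1.3) has order three at $x^*$. Then there is $q\in B$ such that, as $t\to0^+$,*
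$$\|\psi(t)-t^2q\|=O\Big(t^3\ln\frac1t\Big),\qquad
\|\psi'(t)-2tq\|=O\Big(t^2\Big(\ln\frac1t\Big)^{5/4}\Big). \tag{3.1}$$
*Neither $O$ can be replaced by $o$, even for $X=Y=\mathbb R$.*

*Proof.* Use (2.7) with $g$ bounded. The functions $h_-$ and $h_+-qe^\tau$ are bounded, and so are their derivatives. The local $L^2$ bound for $\kappa$ gives $h_0=O(\tau)$. Lemma 2.4 gives
$$\|h_0'(\tau)\|\le C\sum_{0\le n\le\tau}(1+n)^{1/4}=O(\tau^{5/4}).$$
This proves (3.1). Example 6.1 shows that the first estimate is sharp.

For the second, let $T$ be large, put $M=\lfloor\sqrt T\rfloor$, and set
$$K_T(\tau)=\sum_{M\le j<2M}\cos\omega_j\tau.$$
We use van der Corput's second derivative test [10, Theorem 2.2]. If a real function $\varphi$ satisfies $\lambda\le|\varphi''|\le C_0\lambda$ on an interval of length $M\ge1$, then the sum of $e^{i\varphi(j)}$ over the integers in that interval is $O(M\lambda^{1/2}+\lambda^{-1/2})$, with a constant depending only on $C_0$.

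Equation (2.3) defines a smooth function $\omega(j)$ of a real variable $j$. Implicit differentiation gives
$$\omega''=-\frac{6\omega\,(\omega')^3}{\pi(9+\omega^2)^2},$$
so $|\omega''(j)|$ is comparable to $j^{-3}$ for large $j$. For $T/4\le\tau\le T/2$, the test therefore applies to $\varphi=\tau\omega$ on $[M,2M]$, with $\lambda$ comparable to $1/M$. Hence $|K_T(\tau)|\le C\sqrt M$ for these $\tau$.

Choose a smooth function $\eta\ge0$, supported in $(\frac14,\frac12)$, with integral $1$. Define $g_T$ by
$$g_T(T-\tau)=M^{-1/2}\eta(\tau/T)K_T(\tau).$$
Then $g_T$ is supported in $[T/2,3T/4]$, and $|g_T|\le C$. Moreover,
$$(\kappa'*g_T)(T)=\frac1{2\sqrt M}\sum_{l\in\mathbb Z}\ \sum_{M\le|j|<2M}i\omega_l\rho_l\int e^{i(\omega_l-\omega_j)\tau}\eta(\tau/T)\,d\tau.$$
The integral equals $T$ when $l=j$. Otherwise, two integrations by parts bound it by $CT^{-1}|l-j|^{-2}$. Since $i\omega_l\rho_l\to1/a$, we obtain
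$$(\kappa'*g_T)(T)=(1+o(1))\,T^{5/4}/a. \tag{3.2}$$

Now let $T_n=n!$ and $g=\sum_{n\ge n_0}g_{T_n}$, with $n_0$ large. The supports are disjoint, so $g$ is smooth and bounded, and its first two derivatives grow at most polynomially. Put $h=k*g$. Then $h^{(i)}=k*g^{(i)}=O(e^\tau)$ for $i=0,1,2$.

Let $F$ be the odd function given by $F(t)=t+t^3h(\ln(1/t))$ for $0<t<1$. Then $F'(0)=1$, and $F''(t)=t(6h-5h'+h'')(\tau)$ is bounded. Thus (1.4) holds. Since $\Lambda h=g$ is bounded, the method has order three.

In $h_0'(T_n)$, the terms $g_{T_i}$ with $i>n$ contribute nothing. By Lemma 2.4, those with $i<n$ contribute $O(T_{n-1}T_n^{1/4})=o(T_n^{5/4})$. So (3.2) gives $h_0'(T_n)\sim T_n^{5/4}/a$. Since
$$t^{-2}\big(\psi'(t)-2tq\big)=-h_0'(\tau)+O(\tau),$$
the second estimate is sharp. $\square$

## 4. Convergence in one step

One may ask whether a sufficiently high order eliminates the oscillating terms in (2.5). The next theorem shows that even exactness does not.

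**Theorem 4.1.** *Let $c_j\in\mathbb C$ satisfy $c_{-j}=\overline{c_j}$ and $\sum|j|^3|c_j|<\infty$. Put $H(x)=x^3\sum_jc_j|x|^{i\omega_j}$ and $H(0)=0$. There exist $\delta>0$ and a real function $F$ on $[-\delta,\delta]$, with Lipschitz derivative, such that*
$$F(x)=x+H(x)+O(|x|^7)$$
*and $S(x)=0$ for every $|x|<\delta$. If $c_j\ne0$ for some $j\neq0$, then $F$ has no one-sided Taylor expansion of degree three at $0$.*

*Proof.* The function $H$ is odd, and $|H^{(i)}(x)|\le C|x|^{3-i}$ for $i\le3$ and $x\ne0$. By Lemma 2.2,
$$H'(x)+4H'(x/2)=6H(x)/x. \tag{4.1}$$
We shall choose $K>0$ and then a small $\delta$ with $K\delta^4\le1$. The constants $C$ below depend only on $H$. Bounds for derivatives of Lipschitz functions are understood as bounds for their local Lipschitz constants.

Let $\mathcal K$ be the set of even Lipschitz functions $u$ on $[-\delta,\delta]$ with $u(0)=0$ and $|u'(x)|\le K|x|^5$. It is complete in the metric given by $\|u\|_*=\sup_{x\ne0}|u(x)|/x^6$. For $u\in\mathcal K$, put
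$$w=H'+u,\qquad F_u(x)=x+\int_0^xw.$$
Then $|w|\le Cx^2$ and $|w'|\le C|x|$. The points (1.2) for $F_u$ are the odd functions
$$y=\frac{xw(x)-\int_0^xw}{1+w(x)},\qquad z=\frac{yw(x)-\int_0^yw}{1+w(x)}.$$
Consequently $|y|\le C|x|^3$, $|y'|\le Cx^2$, $|z|\le C|x|^5$ and $|z'|\le Cx^4$. For $\xi=(x+z)/2$, both $|\xi/x|$ and $|\xi'|$ are at most $\frac12+C\delta^4$.

Define
$$\mathcal Tu(x)=6\int_0^1u(\theta x)\,d\theta-4u(\xi)-4\big[H'(\xi)-H'(x/2)\big]-w(z).$$
This function is even and vanishes at $0$. The derivative of the bracket is
$$\tfrac12\big(H''(\xi)-H''(x/2)\big)+\tfrac12H''(\xi)z'=O(|x|^5).$$
Hence
$$|(\mathcal Tu)'(x)|\le(\gamma K+C_1)|x|^5,\qquad \gamma=\tfrac67+4\big(\tfrac12+C\delta^4\big)^6,$$
where $C_1>0$ depends only on $H$. Since $\frac67+\frac1{16}<0.92$, we can take $K=20C_1$ and $\delta$ so small that $\gamma\le0.95$. Then $\mathcal T$ maps $\mathcal K$ into itself.

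For $u,\tilde u\in\mathcal K$, the formulae for $y$ and $z$ give $|y-\tilde y|+|z-\tilde z|\le C|x|^7\|u-\tilde u\|_*$. Since $w$ and $\tilde w$ are Lipschitz with constant $C\delta$, it follows that
$$\|\mathcal Tu-\mathcal T\tilde u\|_*\le(\gamma+C\delta^2)\|u-\tilde u\|_*.$$
For small $\delta$, the map $\mathcal T$ therefore has a fixed point $u$. Let $F=F_u$. By (4.1),
$$w(x)+4w(\xi)+w(z)=\frac6x\int_0^xw.$$
Thus the bracket in (1.3) equals $F(x)/x$ for $x\neq0$, and $S(x)=0$. Also $F-x-H=\int_0^xu=O(|x|^7)$.

If $c_j\ne0$ for some $j\ne0$, then $H(x)/x^3$ is a nonconstant almost periodic function of $\ln|x|$. Hence $(F(x)-x)/x^3$ is bounded but has no one-sided limit at $0$. $\square$

## 5. Other quadrature formulae

Consider a finite formula $\int_0^1u\approx\sum w_iu(\theta_i)$, with distinct nodes in $[0,1]$ and nonzero real weights. The function corresponding to $m$ is
$$m_Q(s)=s\sum_{\theta_i>0}w_i\theta_i^{s-1}-1.$$

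**Proposition 5.1.** *Suppose that the formula is exact for polynomials of degree at most three, and that all but finitely many zeros of $m_Q$ lie on one vertical line. Then it is Simpson's formula.*

*Proof.* Write $m_Q(s)=\sum_{i=0}^nP_i(s)e^{-a_is}$ with $0=a_0<\dots<a_n$. Here $P_0(s)=ws-1$, where $w$ is the weight at $1$, or zero if $1$ is not a node. The other $P_i$ are nonzero multiples of $s$. Since $m_Q$ vanishes at $2,3,4$, we have $n\ge1$.

Let the line be $\operatorname{Re}s=c$. On it, conjugation coincides with $s\mapsto2c-s$. So $m_Q(2c-s)/m_Q(s)$ has only finitely many zeros and poles. By Hadamard's factorization theorem, it equals $U(s)e^{\alpha s}$ with $U$ rational.

Distinct exponentials are linearly independent over the rational functions. Hence $P_{n-i}(2c-s)$ is a nonzero constant multiple of $U(s)P_i(s)$ for each $i$. The cases $i=0$ and $i=n$ show that $s(2c-s)$ is a nonzero multiple of $(ws-1)(2cw-ws-1)$. Setting $s=0$ gives $2cw=1$. Thus $c\neq0$ and $U$ is constant.

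An index $0<i<n$ would now make $2c-s$ a multiple of $s$, which is impossible. So $n=1$, and the nodes lie in $\{0,\theta,1\}$ for some $\theta\in(0,1)$. Exactness for $t(t-\theta)(t-1)$ gives $\theta=\frac12$, and exactness for quadratics determines the weights. $\square$

## 6. Numerical examples

The first positive solutions of (2.3) are given in Table 1. In each example $x^*=0$, the functions are extended to $0$ by continuity, and (1.4) holds near $0$.

**Table 1.** The first frequencies.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\omega_j$ | 12.94 | 22.28 | 31.45 | 40.58 |

**Example 6.1.** Add $x$ to the function (1.5), so that its singular point becomes a simple zero:
$$F(x)=x+x^3\ln x^2+x^5-x^4.$$
We have $E(t^3\ln t^2)=(\frac23-\ln2)t^3$. By (2.1),
$$\lim_{x\to0}S(x)/x^3=\tfrac23-\ln2\approx-0.0265.$$
The order is exactly three, and the first bound in (3.1) is attained.

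**Example 6.2.** Let $F(x)=x+x^3\cos(\omega\ln|x|)$ with $\omega\in\mathbb R$. On the positive ray,
$$E\psi(t)=\operatorname{Re}\big(m(3+i\omega)t^{3+i\omega}\big).$$
If $\omega$ is not one of the $\omega_j$, the order is exactly three. If $\omega=\omega_j$, then $E\psi=0$. In that case $z=O(|x|^5)$ and $F''(x)=O(|x|)$, so (2.1) gives order seven.

**Example 6.3.** Let $F(x)=x+x^2\cos(\ln|x|)$. Since $m(2+i)\ne0$, method (1.3) has order exactly two, although its predictor satisfies $z=O(|x|^3)$.

**Example 6.4.** Let $X=Y=C[0,1]$ and
$$F(\varphi)(x)=\varphi(x)-5\int_0^1x\theta\,N(\varphi(\theta))\,d\theta,\qquad N(s)=s|s|+s^3\cos(\omega_1\ln|s|).$$
This is the integral operator of [1, Example 4.3] with a different nonlinearity. Expansion (2.5) holds with $R=0$ and with $c_j=0$ for $j\ne\pm1$. Hence method (1.3) has order four at $0$. Yet $F$ is not twice Fréchet differentiable at $0$, and it has no one-sided Taylor expansion of degree three along the ray of positive constant functions.
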